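\documentclass[parskip=half,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\AX}{\mathfrak{A}^X}
\newcommand{\As}{\mathfrak{A}^{\ast}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\bfseries\Large On the undecidability of infinite extendibility\\ for bivariate extreme-value copulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We show that no algorithm decides whether an exchangeable bivariate extreme-value copula is conditionally iid, even if its Pickands dependence function is piecewise cubic with rational knots and coefficients (kinks are allowed). For piecewise linear functions with rational data the question is decidable. The negative result follows from a structure theorem. The parameter sets on which a cube-indexed affine family of such piecewise cubic functions is conditionally iid are exactly the convex, effectively closed subsets of the cube. In particular, the extendibility threshold along a segment can be a non-computable number, and extendibility along a parabola can hold precisely on the Cantor set.
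\end{abstract}

\section{Introduction}

A probability law on $\IR^d$ is \emph{conditionally iid} if it is a mixture of laws of iid vectors. By De Finetti's Theorem, this means that it is a margin of an infinite exchangeable sequence. For many classical families the property can be read off from one generating function, often through complete monotonicity. See the survey \cite{mai20b}, and \cite[Theorem 1.21]{newman26} for a recent instance.

Bivariate extreme-value copulas are also parameterized by one function. They are given by
\[
C_A(u_1,u_2)=(u_1u_2)^{A(\log(u_1)/\log(u_1u_2))},
\]
where the \emph{Pickands dependence function} $A$ is convex on $[0,1]$ and satisfies $\max\{x,1-x\}\le A(x)\le 1$. Following \cite{ms19}, we write $\AX$ for the set of those $A$ with $A(x)=A(1-x)$, which corresponds to exchangeability. We write $\As$ for the set of those $A$ for which $C_A$ is a margin of an exchangeable extreme-value copula in every dimension. The members of $\As$ are mixtures of explicit building blocks, see \cite{mai20a}. This allows one to generate them, but not to recognize them. Mai and Scherer \cite{ms19} prove that $\As\neq\AX$, derive a necessary condition for membership in $\As$, and ask for a useful analytical criterion that solves the membership testing problem. The present article deals with a minimal version of this request:
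\begin{quote}
\textit{Given an explicit formula for $A\in\AX$, is there a finite procedure that tells whether $C_A$ is conditionally iid?}
\end{quote}
The answer is `no'. For piecewise cubic $A$ with rational knots and coefficients, the question is exactly as hard as the halting problem. For piecewise linear $A$ with rational data it is still decidable.

We obtain this from a description of the finite-dimensional sections of $\As$. Consider an affine family $\{A_\tau\}_{\tau\in[0,1]^k}\subset\AX$ of piecewise cubic functions with rational data. The set of $\tau$ with $A_\tau\in\As$ is convex, and its complement can be enumerated by an algorithm. Theorem \ref{main} shows that \emph{there is no further restriction}. This is in marked contrast with $\AX$, and with the set of infinite exchangeable max-stable sequences, both of which are simplices with explicit extreme points, see \cite{ms19,mai20a}.

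\subsection{How can one convex function hide a computation?}
On a logarithmic scale, the Pickands measure of a conditionally iid copula is a mixture of autocorrelations of non-negative measures $m$ on the line. Gaps in its support, together with a few tight quadratic inequalities, force $m$ to be a row of clusters that hold the successive states of a program.

The difficulty is the opposite direction. The autocorrelation of a never-ending computation depends on the entire computation, yet it must be completed to a measure that has finitely many pieces and is written down in advance. We achieve this with two kinds of decoy configurations that obey the same constraints. The first kind cancels the second moments of the unknown states. The second kind turns the infinitely many long-range correlations into a step density.

\subsection{What was known before?}
To our knowledge, the condition in \cite[Lemma 3.2]{ms19} is the most specific published test for membership in $\As$. For arbitrary laws there is the dual criterion of \cite{ky19}, which involves a supremum over all test functions. On a finite state space, a pair is conditionally iid if and only if its matrix of probabilities is completely positive, see \cite{sop13}. Complete positivity is NP-hard to test by \cite{dg14}, but it is decidable.

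The closest relatives of our theorem concern stationarity instead of exchangeability. Extendibility of a finite marginal to a stationary field on $\mathbb{Z}^d$, $d\geq 2$, is undecidable by \cite{pivato01}. By \cite{cghu12}, every effective convex set is a rational image of a face of a set of such marginals. Our statement is modeled on the latter result. Those proofs rest on multidimensional subshifts, whereas here there is only a line and only a two-point correlation is prescribed. The general idea of masking a computation from low-order observations is borrowed from cryptography, see \cite{isw03}.

\subsection{Organization of the article and notations}
Section \ref{sec2} expresses extendibility through autocorrelations, states the main theorem, and derives its consequences. Section \ref{sec3} contains the construction behind it.

For a finite measure $m$ on $\IR$, the \emph{autocorrelation} $m\star m$ is the image of $m\otimes m$ under $(t,t')\mapsto t-t'$. We denote by $\M$ the convex cone of all measures $\int m\star m\,\Lambda(\dd m)$, where $\Lambda$ is a finite measure on the space of finite measures. For a function $g$ on $(0,\infty)$, $\sym(g)$ denotes the measure $g(|z|)\,\dd z$ on $\IR$. Unit vectors are denoted by $\vec e_i$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product of matrices. We use Tarski's theorem \cite{tarski51} that first-order sentences about the ordered field of reals with algebraic coefficients are decidable.

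\section{Conditionally iid extreme-value models}\label{sec2}

\subsection{Pickands measures as autocorrelations}
The functions $A\in\AX$ correspond one-to-one to the laws of random variables $Q$ on $[0,1]$ with $Q\stackrel{d}{=}1-Q$, via
\begin{equation}\label{pick}
A(x)=2\,\IE[\max\{xQ,(1-x)(1-Q)\}]=x+2\,\IE[(1-x-Q)_+],
\end{equation}
see \cite[Section 2.1]{ms19}. We change the scale by means of
\[
q(z):=\frac{4^z}{1+4^z},\qquad c(z):=\frac{2^z+2^{-z}}{2}=\frac{1}{2\sqrt{q(z)(1-q(z))}}.
\]
Both functions are rational at integers. Let $\nu_A$ be the measure on $\IR$ such that $q$ maps $c(z)\,\nu_A(\dd z)$ to the law of $Q$ restricted to $(0,1)$. Then $A\mapsto\nu_A$ is an affine bijection from $\AX$ onto the symmetric measures $\nu$ with $\int c\,\dd\nu\le1$, the missing mass of $Q$ being split evenly between $0$ and $1$. Its inverse is
\begin{equation}\label{inverse}
A(x)=1-\int\min\{x\,2^z,(1-x)\,2^{-z}\}\,\nu_A(\dd z).
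\end{equation}
A density $f$ of $Q$ corresponds to the density $\varrho\cdot(f\circ q)$ of $\nu_A$, where $\varrho:=q'/c=\log(4)/(4c^3)$. We note for later use that
\begin{equation}\label{rho}
\int_0^\infty\varrho(z)\,\dd z\le1,\qquad \varrho(z)\ge\frac{8^{-|z|}}{4},\qquad
\frac{\varrho(z-h)}{\varrho(z)}=\frac{1}{\big(2^{-h}q(z)+2^h(1-q(z))\big)^{3}}\le 8^{|h|}.
\end{equation}

We need the following result, which is \cite[Theorem 2.2]{mai20a}. If all finite margins of an infinite exchangeable sequence are extreme-value copulas, then their stable tail dependence functions $\ell(\vec x)=-\log C(e^{-x_1},\dots,e^{-x_d})$ have the form
\begin{equation}\label{mai}
\ell(\vec x)=b\sum_i x_i+(1-b)\int\IE\big[\max_i x_iX^F_i\big]\,\lambda(\dd F).
\end{equation}
Here $b\in[0,1]$, $\lambda$ is a probability measure on the laws $F$ on $[0,\infty)$ with unit mean, and $X_1^F,X_2^F,\dots$ are iid with law $F$. Conversely, (\ref{mai}) defines an exchangeable extreme-value copula in every dimension. For $d=2$ we have $A(x)=\ell(x,1-x)$.

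The conditions (i) and (ii) below are used interchangeably in \cite{ms19,mai20a}. Since an exchangeable extension of $C_A$ need not be an extreme-value copula, we include an argument.

\begin{lemma}[Three descriptions of extendibility]\label{auto}
For $A\in\AX$ the following are equivalent: (i) $C_A$ is conditionally iid; (ii) $A\in\As$; (iii) $\nu_A\in\M$.
\end{lemma}

\begin{proof}
(ii)$\Rightarrow$(i). Pad the $d$-variate extensions with zeros and take a weak limit point on $[0,1]^{\mathbb N}$. It is exchangeable with margin $C_A$, so De Finetti's Theorem applies.

(i)$\Rightarrow$(iii). Let $U_1,U_2,\dots$ be exchangeable with $(U_1,U_2)\sim C_A$, and put $V_i:=-\log U_i$. For $\alpha\in(0,1)$ the variables $V_i^{-\alpha}/\Gamma(1-\alpha)$ are exchangeable with unit mean. Hence
\[
\ell_\alpha(\vec x):=\IE\big[\max_i x_iV_i^{-\alpha}\big]/\Gamma(1-\alpha)
\]
defines a consistent family of symmetric stable tail dependence functions. Let $\ell$ belong to $C_A$. As $\min_{i\le2}V_i/y_i$ is exponential with rate $\ell(y_1,y_2)$, we obtain the familiar power transform
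\[
\ell_\alpha(x_1,x_2)=\ell\big(x_1^{1/\alpha},x_2^{1/\alpha}\big)^\alpha\longrightarrow\ell(x_1,x_2),\qquad\alpha\uparrow1.
\]
In each dimension, the stable tail dependence functions are compact under pointwise convergence. A diagonal argument thus extends $\ell$ consistently and symmetrically to all dimensions, so $\ell$ has the form (\ref{mai}).

Let $A_F(x):=1-\IE[\min\{xX_1^F,(1-x)X_2^F\}]$ be the function belonging to a single $F$, and define the finite measure $m_F(B):=\IE[(X_1^F)^{1/2}\,\I_{\{\log_4X_1^F\in B\}}]$. We have
\[
\min\{x4^t,(1-x)4^{t'}\}=2^{t+t'}\min\{x2^{t-t'},(1-x)2^{t'-t}\},
\]
so (\ref{inverse}) gives $\nu_{A_F}=m_F\star m_F$. Therefore $\nu_A=(1-b)\int m_F\star m_F\,\lambda(\dd F)\in\M$.

(iii)$\Rightarrow$(ii). Let $\nu_A=\int m\star m\,\Lambda(\dd m)$, with $m\ne0$, and put $M_\pm:=\int2^{\pm t}\,m(\dd t)$. By symmetry, $\int M_+M_-\,\dd\Lambda=\int c\,\dd\nu_A\le1$. Let $F_m$ be the law of $4^UM_-/M_+$, where $U$ has law $2^{-t}m(\dd t)/M_-$. It has unit mean, and $\nu_{A_{F_m}}=m\star m/(M_+M_-)$. Mixing the $F_m$ with respect to $M_+M_-\,\dd\Lambda$, and giving the remaining weight to $b$, represents $A$ in the form (\ref{mai}).
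\end{proof}

\begin{remark}[The condition of Mai and Scherer]
In these coordinates, \cite[Lemma 3.2]{ms19} says that the weights, respectively the density, of $\nu_A$ are maximal at the origin. This is the Cauchy--Schwarz inequality for autocorrelations.
\end{remark}

The support of $m\star m$ contains all differences of points of $\supp m$. Hence, if $\int m\star m\,\Lambda(\dd m)$ is carried by a closed set $\Delta$, then
\begin{equation}\label{supp}
\supp m-\supp m\subset\Delta\qquad\text{for $\Lambda$-almost all } m.
\end{equation}
This settles the case of finitely many atoms.

\begin{lemma}[The piecewise linear case is decidable]\label{linear}
There is an algorithm that decides $A\in\As$ for piecewise linear $A\in\AX$ with rational knots and coefficients.
\end{lemma}

\begin{proof}
The measure $\nu_A$ has algebraic weights on a finite set $S$ of base-$4$ logarithms of rationals, so coincidences between differences of points of $S$ can be decided. By (\ref{supp}), almost every $m$ in a representation of $\nu_A$ is a translate of a measure on $S$. The autocorrelations of such measures lie in a space of dimension at most $|S|^2$. By Carath\'eodory's theorem, $\nu_A\in\M$ if and only if $\nu_A$ is a sum of $|S|^2$ of them. This is a first-order sentence with algebraic coefficients.
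\end{proof}

\subsection{The geometry of extendibility regions}

\begin{definition}[Rational families, effectively closed sets]
A continuous function on $[0,1]$ is \emph{rational piecewise cubic} if, between finitely many rational knots, it is given by polynomials of degree at most three with rational coefficients. A \emph{rational family} is a map
\[
\tau\mapsto A_\tau=A_0+\tau_1B_1+\dots+\tau_kB_k
\]
from $[0,1]^k$ to $\AX$, where $A_0,B_1,\dots,B_k$ are rational piecewise cubic. Its \emph{extendibility region} is $\{\tau\in[0,1]^k:A_\tau\in\As\}$.

A set $E\subset[0,1]^k$ is \emph{effectively closed} if some algorithm lists open boxes with rational corners such that $E$ consists of the points of the cube that lie in none of them.
\end{definition}

\begin{theorem}[Universality of $\As$]\label{main}
Let $k\ge1$.
\begin{itemize}
\item[(a)] The extendibility region of a rational family is convex and effectively closed. The listing algorithm can be computed from the family.
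\item[(b)] From a listing algorithm for an effectively closed set $E\subset[0,1]^k$ one can compute an injective rational family whose extendibility region is $\conv(E)$.
\end{itemize}
In particular, the extendibility regions are exactly the convex, effectively closed sets.
\end{theorem}

\begin{proof}[Proof of (a)]
Convexity follows from Lemma \ref{auto}. Let $P_n(\tau)$ be the matrix of the probabilities that $C_{A_\tau}$ gives to the squares of the uniform $n\times n$ grid. Let $\mathcal P_n$ be the convex hull of the matrices $\vec p\,\vec p^{\,\top}$, where $\vec p$ ranges over the probability vectors.

If $C_{A_\tau}$ is conditionally iid, then $P_n(\tau)\in\mathcal P_n$ for all $n$. Conversely, if this holds for all $n$, the checkerboard approximations of $C_{A_\tau}$ are conditionally iid. Then so is their weak limit $C_{A_\tau}$, because the conditionally iid laws on $[0,1]^2$ form a weakly compact set.

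By separation, $A_\tau\notin\As$ therefore holds if and only if $\langle Y,P_n(\tau)\rangle<0$ for some $n$ and some rational matrix $Y$ with $\langle Y,\cdot\rangle\ge0$ on $\mathcal P_n$. The latter property of $Y$ is decidable by Tarski's theorem. The map $\tau\mapsto P_n(\tau)$ is computable with a computable modulus of continuity. So for all such pairs $(n,Y)$ we can list boxes that exhaust the set $\{\tau:\langle Y,P_n(\tau)\rangle<0\}$.
\end{proof}

Part (b) is proved in Section \ref{sec3}. We first draw its consequences.

\begin{corollary}[No finite criterion for membership]\label{cor}\leavevmode
\begin{itemize}
\item[(a)] For rational piecewise cubic $A\in\AX$, the problem whether $C_A$ is conditionally iid is $\Pi_1^0$-complete, i.e.\ many-one equivalent to the complement of the halting problem. In particular, it is undecidable.
\item[(b)] There are rational piecewise cubic $A_0\in\As$ and $A_1\in\AX$ such that the threshold $\max\{t\in[0,1]:(1-t)A_0+tA_1\in\As\}$ is not a computable number.
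\item[(c)] There is a rational family with two parameters such that $A_{(t,t^2)}\in\As$ if and only if $t$ lies in the Cantor set. Its extendibility region is not definable by any first-order formula built from real constants, $+$, $\times$, $\exp$ and $<$.
\item[(d)] For each $k$ there is one rational family with $k+2$ parameters such that every closed convex subset of $[0,1]^k$ arises from its extendibility region by fixing the first two parameters at suitable real values.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Non-membership is computably enumerable by Theorem \ref{main}(a), applied to constant families. Given a Turing machine, take $k=1$ and list the box $(-1,2)$ if and when the machine halts. The function $A_0$ of Theorem \ref{main}(b) lies in $\As$ if and only if the machine never halts.

(b) Take $E=[0,1-\sum_{n\in H}4^{-n}]$, where $H\subset\{1,2,\dots\}$ is computably enumerable and undecidable.

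(c) Let $E$ consist of the points $(t,t^2)$ with $t$ in the Cantor set. By strict convexity, $\conv(E)$ contains no other point of the parabola. By \cite{wilkie96}, a subset of $\IR$ definable in the stated language is a finite union of points and intervals.

(d) Let $H_1,H_2,\dots$ be an effective list of the open rational half-spaces of $\IR^k$. For $t=\sum_n2\epsilon_n3^{-n}$ with $\epsilon_n\in\{0,1\}$, let $K_t$ be the cube with all those $H_n$ removed for which $\epsilon_n=1$. Every closed convex subset of the cube is some $K_t$. The set $E$ of all $(t,t^2,\tau)$ with $t$ in the Cantor set and $\tau\in K_t$ is effectively closed. By strict convexity, the slice of $\conv(E)$ at $(t,t^2)$ is $K_t$.
\end{proof}

\section{Realizing a prescribed extendibility region}\label{sec3}

We fix an effectively closed set $E\subset[0,1]^k$ and put $K:=\conv(E)$. An object is called \emph{computable} if it can be computed from the listing algorithm of $E$. Such objects do not depend on $\tau$.

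\subsection{From convex sets to programs}
An \emph{instruction} is a tuple $(B,b,B',b')$ of integer matrices and vectors. It allows the transition from a state $\xi\in[0,\infty)^p$ to $B'\xi+b'$, provided that $B\xi=b$ and that the new state lies in $[0,\infty)^p$. Given a set of instructions, a \emph{run} is an infinite sequence $\xi^{(0)},\xi^{(1)},\dots$ of states in which each transition is allowed by one of them.

\begin{lemma}[A program for $K$]\label{program}
There are computable integers $p\ge k$, $s\ge1$ and a computable finite set of instructions with the following property. For $\tau\in[0,\infty)^k$, a run starting at $(\tau,0,\dots,0)$ exists if and only if $\tau\in K$. In that case, all coordinates of $\xi^{(l)}$ are at most $s+l$.
\end{lemma}

\begin{proof}
Consider the integer vectors $(\beta_0,\dots,\beta_k)$ such that $\beta(\tau):=\beta_0+\sum_i\beta_i\tau_i$ is positive on $E$. They can be enumerated. Indeed, by compactness, the condition means that finitely many of the listed boxes cover the polytope $\{\tau\in[0,1]^k:\beta(\tau)\le0\}$, and this is decidable for any finite set of boxes. By separation, $K$ is the set of $\tau\in\IR^k$ with $\beta(\tau)\ge0$ for all these $\beta$.

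A counter machine has finitely many counters with values in $\mathbb N_0$, initially zero, and lines $0,\dots,s-1$. A line either increments a counter, or tests a counter for zero and decrements it if it is positive, and then jumps to a line depending on the outcome. Such machines can carry out any algorithm, see \cite{minsky67}. We take one that never stops and produces the vectors $\beta$ one after another.

We equip it with a real accumulator, and with lines that add or subtract $1$, add or subtract some $\tau_i$, or reset the accumulator to zero. For each $\beta$, the machine uses these lines to add the positive terms of $\beta(\tau)$, then subtracts the negative terms, and then resets. The accumulator stays non-negative forever if and only if $\tau\in K$.

Let the state consist of $\tau$, the line number, the counters and the accumulator. A test line gives two instructions, and any other line gives one. Since states must be non-negative, at most one instruction is applicable at any time. For $\tau\in K$, the counters and the accumulator grow by at most one per transition.
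\end{proof}

\subsection{From programs to matrices}
Let $\theta\in(0,1)$ be a rational number, to be fixed in Section \ref{sec33}. A \emph{signal} is a vector $(w,y,\xi)\in[0,\infty)^{p+2}$, with \emph{unit} $w$ and \emph{key} $y$. A \emph{rule} is one of the following polyhedral cones of pairs $(u,v)$ of signals, called input and output.
\begin{itemize}
\item \textbf{Step} (one rule per instruction): $u=(w,y,\xi)$ with $B\xi=wb$, and $v=\theta\,(w,y,B'\xi+wb')$.
\item \textbf{Start}: $u=0$, and $v=(w,w,\xi)$ with $\xi_i=0$ for $i>k$.
\item \textbf{Source}: $u=0$, and $v$ is arbitrary.
\item \textbf{Sink} (three rules): $v=0$, and $u=(w,y,\xi)$ satisfies $w=0$, $y=0$, or $y=2w$, respectively.
\end{itemize}
A start with positive unit emits a signal with $y=w>0$. Steps preserve this relation, and no sink accepts such a signal. Sources and sinks serve only as decoys.

Consider vectors $x=(u,v,(u^R,v^R)_R)\in[0,\infty)^n$, with one leading block and one block for each rule $R$. The dimension $n$ does not depend on $\theta$. For $(u,v)\in R$, let $x_R(u,v)$ be the vector whose leading block and whose block $R$ equal $(u,v)$, all other blocks being zero. We call these vectors \emph{cells}. We write $u_r,v_r$ for the coordinates of the leading block, and $w^{\rm st},\xi_i^{\rm st}$ for the coordinates of the output in the start block.

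Form the sum of the squares of the linear forms that express $u=\sum_Ru^R$, $v=\sum_Rv^R$ and $(u^R,v^R)\in R$. Add all products of two coordinates from different rule blocks. The result is a quadratic form $x^\top\Psi x$ that is non-negative on $[0,\infty)^n$ and vanishes there exactly at the cells.

A \emph{chain} is a finite or infinite sequence of cells $x^{(0)},x^{(1)},\dots$ in which the first input is zero, each output is the next input, and the last output, if there is one, is zero. Its \emph{Gram matrix} is $\sum_lx^{(l)}(x^{(l)})^\top$. A chain is \emph{short} if it has the form (source, sink), (source, step, sink), or (start with unit zero, sink).

\begin{lemma}[Hiding the run]\label{hide}
There are a computable affine map $\tau\mapsto G_\tau\in\IR^{n\times n}$ with rational coefficients, computable short chains with Gram matrices $G_1,\dots,G_M$, and a computable integer $\kappa$, such that the following holds for all $\tau\in[0,1]^k$.
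\begin{itemize}
\item[(a)] $G_\tau$ is symmetric with non-negative entries, and $\langle\Psi,G_\tau\rangle=0$. For each $r$, the entries $G_\tau(u_r,u_r)$ and $G_\tau(v_r,v_r)$ have a common value $g_r$ that does not depend on $\tau$.
\item[(b)] $G_\tau(w^{\rm st},w^{\rm st})=1$ and $G_\tau(w^{\rm st},\xi_i^{\rm st})=\tau_i$ for $i\le k$.
\item[(c)] If $\tau\in K$, then $G_\tau=G^{\rm run}+\sum_h\lambda_hG_h$ with $0\le\lambda_h\le2\kappa$. Here $G^{\rm run}$ is the Gram matrix of an infinite chain with $\|x^{(l)}\|_\infty\le(s+l)\,\theta^{l-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L$ be the linear span of the Gram matrices of all short chains. For each choice of rules, the short chains form a rational polyhedral cone, on which the Gram matrix is a quadratic map. By polarization, its values at the sums of two (possibly equal) generators span all its values. So we can compute rational short chains whose Gram matrices $G_1,\dots,G_M$ span $L$. We include among them the chain (source, sink) with the signal $v^+:=(1,2,1,\dots,1)$.

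Let $\Sigma(v)$ and $\Sigma'(v)$ be the matrices $xx^\top$ of the source cell and of the start cell with output $v$. Put $S:=\Sigma'-\Sigma$ and
\[
v_\tau:=(1,1,\tau,0,\dots,0),\qquad v_\tau^0:=(0,0,\tau,0,\dots,0),\qquad S_\tau:=S(v_\tau)-S(v^0_\tau).
\]
As $S$ is quadratic, $S_\tau$ is affine in $\tau$. Moreover $S(v_\tau^0)\in L$, since it is the difference of the Gram matrices of two short chains with the same sink. We define
\[
G_\tau:=\kappa\,(G_1+\dots+G_M)+S_\tau,
\]
where $\kappa\ge1$ is specified below.

Entrywise we have $S_\tau\ge-\Sigma(v_\tau)\ge-\Sigma(v^+)$, so $G_\tau\ge0$. Also, $G_\tau$ is a linear combination of matrices $xx^\top$ of cells, so $\langle\Psi,G_\tau\rangle=0$. In a finite chain, the squares of the inputs and of the outputs have the same sum in each coordinate, and $S_\tau$ vanishes on the leading block. This proves (a). Claim (b) holds because $w^{\rm st}=0$ throughout every short chain.

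For a step rule $R$ consider the quadratic map
\[
\Phi_R(u,v):=x_R(u,v)\,x_R(u,v)^\top+\Sigma(u)-\Sigma(v).
\]
If $(u,v)\in R$ and some sink accepts $v$, then $\Phi_R(u,v)\in L$. Indeed, it is the Gram matrix of (source, step, sink) minus that of (source, sink), where both sinks have input $v$.

Now let $\zeta=(u,v)\in R$, where unit and key of $u$ both equal $w$. Put $\zeta':=((0,w,0),(0,\theta w,0))$. The pairs $\zeta+\zeta'$, $\zeta-\zeta'$ and $\zeta'$ lie in $R$. Their outputs are accepted by the sinks for `key equals twice the unit', `key zero' and `unit zero', respectively. The parallelogram law gives
\[
\Phi_R(\zeta)=\tfrac12\Phi_R(\zeta+\zeta')+\tfrac12\Phi_R(\zeta-\zeta')-\Phi_R(\zeta')\in L.
\]

For $\tau\in K$, take the run of Lemma \ref{program}. Form the chain that begins with the start cell with output $v_\tau$ and continues with step cells, so that the output of $x^{(l)}$ is $\theta^l(1,1,\xi^{(l)})$. It satisfies the bound in (c). Summing $\Phi_R$ over its steps, the terms $\Sigma$ telescope, and we obtain $G^{\rm run}-S(v_\tau)\in L$. Hence $G^{\rm run}-S_\tau\in L$.

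The entries of this matrix have a computable bound. Expanding it in a basis chosen among the $G_h$, we get $G^{\rm run}-S_\tau=\sum_hc_hG_h$ with $|c_h|\le\kappa$, for a computable integer $\kappa\ge1$. Now (c) holds with $\lambda_h:=\kappa-c_h$.
\end{proof}

\subsection{From matrices to Pickands functions}\label{sec33}
We give each coordinate of $\IR^n$ three \emph{sites}. Thus there are sites $i=1,\dots,N:=3n$, and site $i$ belongs to the coordinate $[i]:=\lceil i/3\rceil$. Put
\[
a_i:=100^i,\qquad D:=100^{N+1},\qquad\theta:=8^{-2D}/2.
\]
We shall use the following elementary fact.
\begin{itemize}
\item[$(\ast)$] An integer combination of $a_1,\dots,a_N,D$ with coefficients in $[-3,3]$, not all zero, has modulus at least $100$.
\end{itemize}
In particular, the non-zero differences $a_j-a_i$ are distinct.

For each $r\le p+2$, choose a site $o_r$ of the coordinate $v_r$ and a site $\iota_r$ of the coordinate $u_r$. Define the \emph{narrow windows} $J_r$ and the \emph{wide set} $W$ by
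\[
J_r:=D+a_{\iota_r}-a_{o_r}+[0,1],\qquad
W:=\big[\tfrac32D,\infty\big)\cup\bigcup_{(i,j)}\big(D+a_j-a_i+[-12,12]\big),
\]
where $(i,j)$ runs over all ordered pairs of sites other than the pairs $(o_r,\iota_r)$. By $(\ast)$, each $J_r$ has distance more than $4$ from $W$ and from the other narrow windows. Finally, let
\[
\nu[G]:=\sum_{i,j}G([i],[j])\,\delta_{a_j-a_i},\qquad\eta_d:=2\delta_0+\delta_d+\delta_{-d},\quad d\in\{2,3\}.
\]
Then $\nu[xx^\top]$ is the autocorrelation of $\sum_ix_{[i]}\delta_{a_i}$, and $\eta_d$ is that of the \emph{dimer} $\delta_0+\delta_d$. Pairs of dimers are our second kind of decoy. They can complete any small density on $W$ to one fixed target.

\begin{lemma}[Filling the wide set]\label{fill}
There is a computable step function $\psi\ge0$ on $[1/2,1]$ with rational knots and values, which vanishes almost everywhere outside $q(W)$ and has the following property. For every measurable $g$ with $0\le g\le\varrho\,\I_W$,
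\[
8^{15}(\eta_2+\eta_3)+\sym\big(\varrho\cdot(\psi\circ q)-g\big)\in\M.
\]
\end{lemma}

\begin{proof}
Let $T$ be the shift $(Tf)(z):=f(z-1)$. For $d,d'\in\{2,3\}$ put $\pi_d:=1+T^d$ and $W_{dd'}:=\{z:[z,z+d+d']\subset W\}$. Integrating the autocorrelation of $\delta_{-d}+\delta_0+\delta_z+\delta_{z+d'}$ against an integrable $f\ge0$ on $W_{dd'}$ shows that
\begin{equation}\label{dimers}
\|f\|_1\,(\eta_d+\eta_{d'})+\sym(\pi_d\pi_{d'}f)\in\M.
\end{equation}

We claim that every measurable $f$ with $|f|\le\varrho\,\I_W$ can be written as
\begin{equation}\label{bezout}
f=\sum_{d,d'}\pi_d\pi_{d'}f_{dd'},\qquad|f_{dd'}|\le8^{13}\varrho\,\I_{W_{dd'}}.
\end{equation}
The polynomials $\omega_2:=(1-T^2+T^4)/2$ and $\omega_3:=(1-T^3)/2$ satisfy $\pi_2\omega_2+\pi_3\omega_3=1$. The same identity holds for $\tilde\omega_d:=T^{-d}\omega_d(T^{-1})$. The powers of $T$ lie in $[0,6-d]$ for $\omega_d$, and in $[-6,-d]$ for $\tilde\omega_d$.

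All components of $W$ have length at least $24$. So we can cut $f$ into $f_++f_-$, where $f_+$ lives on points $z$ with $[z,z+12]\subset W$, and $f_-$ on points $z$ with $[z-12,z]\subset W$. The functions
\[
f_{dd'}:=\omega_d\omega_{d'}f_++\tilde\omega_d\tilde\omega_{d'}f_-
\]
satisfy the identity in (\ref{bezout}) and vanish outside $W_{dd'}$. By (\ref{rho}) they are bounded by $2\,(3/2)^2\,8^{12}\varrho$. This proves the claim.

Let $f_0:=2\cdot8^{13}\sum_{d,d'}\pi_d\pi_{d'}(\varrho\,\I_{W_{dd'}})$, which vanishes outside $W$. By (\ref{rho}), $f_0/\varrho$ is an explicit, bounded, piecewise rational function of $q(z)$ with rational knots. We can therefore compute a step function $\psi\ge0$ with rational data such that $|\psi\circ q-f_0/\varrho|\le\I_W$ almost everywhere on $(0,\infty)$.

Then $\varrho\cdot(\psi\circ q)-g$ differs from $f_0$ by at most $2\varrho\,\I_W$. By (\ref{bezout}), it equals $\sum\pi_d\pi_{d'}f_{dd'}$ for some functions with $0\le f_{dd'}\le4\cdot8^{13}\varrho\,\I_{W_{dd'}}$. Summing (\ref{dimers}) over $d,d'$ gives each $\eta_d$ a coefficient of at most $16\cdot8^{13}$. We raise it to $8^{15}$ by adding a multiple of $\eta_d\in\M$.
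\end{proof}

On the narrow windows we prescribe the probability densities $\phi_r$ that are proportional to $(2q-1)\,\varrho\,\I_{J_r}$. The normalizing constants are rational, because $J_r$ has integer endpoints and
\begin{equation}\label{cubic}
(2q-1)\,\varrho=-\tfrac16\,(c^{-3})'.
\end{equation}
Choose a computable integer $\kappa_1$ with $\kappa_1\phi_r\ge g_r+1$ on $J_r$ for all $r$. Then also $\kappa_1\geq g_r+1$.

Every unit vector $\vec e_r$ is accepted by a sink, since its unit or its key is zero. Let $H_r$ be the Gram matrix of a chain (source, sink) with signal $\vec e_r$, and put
\[
\bar G_\tau:=G_\tau+\sum_r(\kappa_1-g_r)\,H_r.
\]
This matrix satisfies (a) and (b) of Lemma \ref{hide}, with every $g_r$ replaced by $\kappa_1$.

\begin{lemma}[Placing chains on the line]\label{place}
There is a computable integer $\kappa_2\ge1$ such that for every $\tau\in K$ there is a function $g$ with $0\le g\le\kappa_2\,\varrho\,\I_W$ and
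\[
\nu[\bar G_\tau]+\sym\Big(\kappa_1\sum_r\phi_r+g\Big)\in\M.
\]
\end{lemma}

\begin{proof}
Given a chain with Gram matrix $G$, let $U_0,U_1,\dots$ be iid with a bounded density on $[0,1]$. Put $t_0:=0$ and $t_{l+1}:=t_l+D+U_l$, and consider the random measure
\[
m:=\sum_l\sum_ix^{(l)}_{[i]}\,\delta_{t_l+a_i}.
\]
Pairs of atoms from the same cell contribute $\nu[G]$ to $\IE[m\star m]$. All other pairs contribute a symmetric density, which we describe on $(0,\infty)$. Site $o_r$ of a cell and site $\iota_r$ of the next cell have their distance in $J_r$. Since each output is the next input, these pairs contribute $G(v_r,v_r)$ times the density of $U_0$, shifted to $J_r$. All remaining distances lie in $W$.

We apply this to the chains in Lemma \ref{hide}(c), with weights $1$ and $\lambda_h$, and with uniform $U_l$. Together they give $\nu[G_\tau]$ and the constant density $g_r$ on $J_r$. We also apply it to the chain of $H_r$, with weight $\kappa_1-g_r$, and with the density of $U_0$ chosen as the shift of $(\kappa_1\phi_r-g_r)/(\kappa_1-g_r)$ from $J_r$ to $[0,1]$. In total we obtain $\nu[\bar G_\tau]$, the density $\kappa_1\phi_r$ on $J_r$, and some density $g\ge0$ on $W$.

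The short chains contribute to $g$ a function with a computable bound and with support in $[0,3D]$. In the infinite chain, a distance between atoms that are $h\ge1$ cells apart is at most $2hD$ and has a density bounded by $1$. So the contribution $g^{\rm run}$ of this chain satisfies
\[
8^z\,g^{\rm run}(z)\le N^2\sum_{l\ge0}\sum_{h\ge1}(s+l)(s+l+h)\,\theta^{2l+h-2}\,8^{2hD}.
\]
As $\theta^h8^{2hD}=2^{-h}$, the series converges and has a computable bound. The claim follows from the lower bound on $\varrho$ in (\ref{rho}).
\end{proof}

We can now write down the family. For $\tau\in[0,1]^k$ let
\begin{equation}\label{target}
\nu_\tau:=\nu[\bar G_\tau]+8^{15}\kappa_2\,(\eta_2+\eta_3)+\sym\Big(\kappa_1\sum_r\phi_r+\kappa_2\,\varrho\cdot(\psi\circ q)\Big).
\end{equation}
This is a non-negative symmetric measure. The integral $\int c\,\dd\nu_\tau$ is an affine function of $\tau$ with rational coefficients. Let the integer $Z\ge1$ bound it on the cube, and define $A_\tau\in\AX$ by $\nu_{A_\tau}:=\nu_\tau/Z$.

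The law of the associated $Q$ has finitely many atoms at rational points, whose weights are rational affine functions of $\tau$. The rest of it is a fixed piecewise linear density with rational data. By (\ref{pick}), $\{A_\tau\}$ is a computable rational family. It is injective by Lemma \ref{hide}(b).

Adding the measure of Lemma \ref{place} to $\kappa_2$ times the measure of Lemma \ref{fill}, taken for $g/\kappa_2$, gives exactly $\nu_\tau$. Hence
\begin{equation}\label{complete}
\tau\in K\quad\Longrightarrow\quad\nu_\tau\in\M.
\end{equation}

\subsection{Impossibility of extending outside the prescribed set}

\begin{lemma}[Every representation contains a run]\label{sound}
If $\tau\in[0,1]^k$ and $\nu_\tau\in\M$, then $\tau\in K$.
\end{lemma}

\begin{proof}
Let $\nu_\tau=\int m\star m\,\Lambda(\dd m)$. All statements about $m$ are meant for $\Lambda$-almost all $m$. By (\ref{supp}), all distances between points of $\supp m$ lie in the closed set
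\[
\Delta:=\{0,2,3\}\cup\{|a_j-a_i|:i,j\le N\}\cup\bigcup_rJ_r\cup W.
\]
In particular, $m$ is purely atomic.

\emph{Step 1: Clusters.} Each element of $\Delta$ is at most $D/100$, or lies in $[0.99D,1.01D]$, or is at least $3D/2$. Hence `distance at most $D/100$' is an equivalence relation on $\supp m$. We call its classes \emph{clusters}. Two clusters are \emph{adjacent} if some distance between them lies in $[0.99D,1.01D]$, and then all distances between them do. A cluster has at most one adjacent cluster on each side, because two on the same side would be too close to be distinct.

Distances between distinct points of a cluster are $2$, $3$, or multiples of $100$. No two elements of $\{\pm2,\pm3\}$ differ by $2$ or $3$. It follows that a cluster containing two points at distance $2$ or $3$ has no third point. We call such a cluster a \emph{dimer}, and all other clusters \emph{regular}.

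\emph{Step 2: Labels.} Each $z$ with $|z|\in\Delta$ and $|z|<3D/2$ can be written as
\[
z=\epsilon D+a_j-a_i+z_0,\qquad\epsilon\in\{0,\pm1\},\quad|z_0|\le12.
\]
By $(\ast)$, the vector $\gamma(z):=\vec e_j-\vec e_i$ is well defined, and $\gamma(z+z')=\gamma(z)+\gamma(z')$ whenever all three terms are defined.

Let $P$ be a regular cluster, or the union of two adjacent regular clusters. A \emph{labeling} of $P$ consists of a sign $\sigma\in\{\pm1\}$ and sites $i(t)$, $t\in P$, such that
\[
\gamma(t'-t)=\sigma\,(\vec e_{i(t')}-\vec e_{i(t)}),\qquad t,t'\in P.
\]
A labeling exists. To see this, fix $t_0\in P$ and consider the non-zero vectors $\gamma(t-t_0)=\vec e_j-\vec e_i$. The difference of any two of them is again a difference of two unit vectors. So any two share the index $i$ or the index $j$, since otherwise their difference would have $\ell_1$-norm $4$. Consequently, either all of them share $i$, and we take $\sigma=1$ and $i(t_0)=i$, or all of them share $j$, and we take $\sigma=-1$ and $i(t_0)=j$. The other labels are then read off from $\gamma(t-t_0)$.

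Two distinct vectors cannot share both indices. Hence the labeling is unique as soon as three distinct labels occur. In a regular cluster we have $t'-t=\sigma(a_{i(t')}-a_{i(t)})$, so distinct points have distinct labels.

\emph{Step 3: Regular clusters are cells.} Consider the linear functional
\[
\nu\mapsto\nu(\{0\})-2\nu(\{2\})-2\nu(\{3\})-\sum_{i<j,\ [i]=[j]}\nu(\{a_j-a_i\}).
\]
It vanishes at $\nu_\tau$ by (\ref{target}). Its value at $m\star m$ is a sum over clusters. A dimer contributes the squared difference of its two masses. In a regular cluster, let $m_i$ be the mass of the point with label $i$, or zero if there is none. This cluster contributes
\[
\tfrac12\sum_{i<j,\ [i]=[j]}(m_i-m_j)^2.
\]
All contributions are non-negative, and so they all vanish. Thus every regular cluster $P$ carries a non-zero vector $x(P)\in[0,\infty)^n$ with $m_i=x(P)_{[i]}$. In particular, it has at least three points, and its labeling is unique.

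Put $G(m):=\sum_Px(P)x(P)^\top$, where the sum runs over the regular clusters. For $i\ne j$, the entry $G(m)([i],[j])$ is the mass of $m\star m$ at $a_j-a_i$. Every pair of coordinates is represented by two distinct sites, so
\begin{equation}\label{gram}
\int G(m)\,\Lambda(\dd m)=\bar G_\tau.
\end{equation}
Since $\langle\Psi,\bar G_\tau\rangle=0$, every $x(P)$ is a cell. We write $u(P)$ and $v(P)$ for its input and output.

\emph{Step 4: Outputs are passed on.} A labeling of the union of two adjacent regular clusters restricts to their own unique labelings. Hence they have the same sign. For a regular cluster $P$, let $P^+$ be the adjacent regular cluster on its right if its sign is $1$, and on its left if its sign is $-1$. If there is no such cluster, we put $u(P^+):=0$. The partial map $P\mapsto P^+$ is injective.

Let $t,t'\in\supp m$ with $t'-t\in J_r$. Neither point belongs to a dimer, because $J_r\pm2$ and $J_r\pm3$ are disjoint from $\Delta$. So the points lie in adjacent regular clusters, and $\gamma(t'-t)=\vec e_{\iota_r}-\vec e_{o_r}$. For either sign, this means that one of them has label $o_r$ in some cluster $P$, and the other has label $\iota_r$ in $P^+$. Therefore $(m\star m)(J_r)\le\sum_Pv_r(P)\,u_r(P^+)$. By injectivity,
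\[
\sum_P\big(v_r(P)-u_r(P^+)\big)^2\le G(m)(v_r,v_r)+G(m)(u_r,u_r)-2\,(m\star m)(J_r).
\]
By (\ref{gram}) and (\ref{target}), the right-hand side integrates to $\kappa_1+\kappa_1-2\kappa_1=0$. Hence $v(P)=u(P^+)$ for every regular cluster $P$.

\emph{Step 5: Reading off the run.} Suppose that $v(P)=w\,(1,1,\xi)$ with $w>0$. Then $P^+$ exists and has this input. It is neither a start nor a source, since the input is non-zero, and no sink accepts the input. So it is a step, and $v(P^+)=\theta w\,(1,1,\xi')$ for an allowed transition from $\xi$ to $\xi'$.

Now let $P$ be a start cell with positive unit $w_P$, and write its output as $w_P\,(1,1,\tau_P,0,\dots,0)$. By induction, there is a run starting at $(\tau_P,0,\dots,0)$. Lemma \ref{program} gives $\tau_P\in K$. If an affine function $\beta(\tau')=\beta_0+\sum_i\beta_i\tau'_i$ is non-negative on $K$, it follows that
\[
\beta_0\,G(m)(w^{\rm st},w^{\rm st})+\sum_i\beta_i\,G(m)(w^{\rm st},\xi_i^{\rm st})=\sum_Pw_P^2\,\beta(\tau_P)\ge0,
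\]
where the last sum runs over the start cells with positive unit. Integration, (\ref{gram}) and Lemma \ref{hide}(b) yield $\beta(\tau)\ge0$. As $K$ is closed and convex, $\tau\in K$. This includes the case $K=\emptyset$, where $\beta\equiv-1$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
By Lemma \ref{auto}, $A_\tau\in\As$ if and only if $\nu_\tau\in\M$. By (\ref{complete}) and Lemma \ref{sound}, this holds if and only if $\tau\in K$.
\end{proof}

\begin{remark}[Why degree three?]
The functions $A_\tau$ are piecewise quadratic except on the intervals that correspond to the narrow windows. There, the mass of $\nu_\tau$ has to equal a rational matrix entry. By (\ref{cubic}) this is possible with a linear density of $Q$, whereas a constant density would produce an arcsine term.
\end{remark}

\section{Conclusion}
For bivariate extreme-value copulas with rational piecewise cubic Pickands function, the membership testing problem of \cite{ms19} has no algorithmic solution. Along affine families of such functions, conditional independence is as complicated as convexity and enumerability of the complement allow. A criterion that covers this class must therefore be of an infinite nature, like the sequence of matrix conditions in the proof of Theorem \ref{main}(a).

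Our examples have kinks and very many knots, so they do not rule out simple criteria for particular parametric families. The piecewise linear case with rational data is decidable. We do not know whether the same is true for piecewise quadratic or for polynomial Pickands functions.

\end{document}
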